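\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\NO}{\mathrm{NO}}
\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Globally injective neural operators from one universal layer}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural operators learn maps between function spaces, and in generative modeling and inverse problems these maps should be injective. Furuya, Puthawala, Lassas and de~Hoop proved that globally injective neural operators are universal approximators. In this work we give a short, self-contained proof of their theorem. We first write down one hidden layer whose linear readouts approximate every continuous function on every compact set. Such a layer separates points, so it is injective whether or not the activation is. Next, we choose a linear output map whose first coordinates approximate the target and whose other coordinates hold a damped copy of the hidden state. This completes the proof, with no appeal to an earlier universality theorem and no distinction between activations. The argument shows that one hidden layer with one channel suffices, that this layer need not depend on the target, and that every continuous, non-affine activation of at most linear growth is allowed. Finally, we deduce the finite-rank version of the theorem without a Whitney-type projection.
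\end{abstract}

\section{Introduction}

This work concerns two properties of neural operators \citep{kovachki}: universality and injectivity. The first says that the networks approximate any continuous operator on any compact set. The second says that a network never sends distinct inputs to the same output. In finite dimensions the two can conflict, since a continuous injection $\R\to\R$ is monotone. The main approximation theorem of \citet[Theorem~1]{furuya} says that between $L^2$ spaces they do not conflict, whatever the numbers of input and output channels.

The original proof starts from a deep approximating network, adds a branch that carries the input, and then removes the extra channels without losing injectivity. Our observation is that no such branch is needed. A fixed layer that is universal is already injective, and what remains is to make one \emph{linear} map injective.

\subsection{Our contribution}

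\begin{itemize}
\item[(A)] We construct a one-channel layer that is universal, and hence injective, by placing a dense sequence of scalar neurons on disjoint balls in the domain (Section~\ref{sec:layer}).

\item[(B)] We prove that injective neural operators are universal by writing down an injective output map (Theorem~\ref{thm:main}). This contains \citet[Theorem~1]{furuya}, under weaker hypotheses and with fixed depth and width. The whole proof is in Appendices~\ref{app:layer} and~\ref{app:main}. Beyond elementary analysis and orthonormal expansions, it uses only the Stone--Weierstrass theorem.

\item[(C)] We deduce the finite-rank result \citep[Theorem~2]{furuya}, again with one hidden layer (Theorem~\ref{thm:rank}).
\end{itemize}

\subsection{Related works}

The closest work is \citet{furuya}, which contains the only earlier proof of the theorem known to us. We compare the two proofs in Section~\ref{sec:universal}. The intuition that an infinite-dimensional output space always has spare room is theirs, and they explain it through Hilbert's hotel. Their theorem extends a finite-dimensional result of \citet{puthawala}, where the device of writing a small copy of the input into unused output coordinates already appears in an example.

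Without injectivity, universality of shallow networks is well understood. Our Lemma~\ref{lem:neurons} is known: see \citet{leshno} for Euclidean inputs, and \citet{chen} and \citet{ismailov} for versions with infinite-dimensional inputs. We prove it in full, by the smoothing and differentiation argument of \citet{leshno}. Universality theorems for shallow networks between function spaces are given by \citet{chen}, \citet{guss} and \citet{he}.

The other ingredients also have precedents. Ordinary neurons appear as step functions in a continuous layer in \citet{leroux}. Fixing the hidden layer and fitting only the output is the principle of random-feature networks \citep{huang}. That a universal feature map must be injective is known for kernels \citep{steinwart} and for networks \citep{kratsios}. What we add is the use of this last fact to obtain global injectivity of a neural operator, and the resulting short proof.

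\subsection{Networks considered and notation}

Throughout, $D\subset\R^d$ is a nonempty bounded open set, all functions are real-valued, and
\[
X:=L^2(D)^{d_{in}},\qquad Y:=L^2(D)^{d_{out}},
\]
where $d_{in},d_{out}\ge1$ are arbitrary. We fix orthonormal bases $\{\varphi_k\}_{k\ge1}$ of $L^2(D)$ and $\{e_i\}_{i\ge1}$ of $Y$. For a compact set $\cK\subset X$, the space $C(\cK)$ carries the supremum norm.

\begin{definition}[Admissible activations]
A function $\sigma:\R\to\R$ is admissible if it is continuous, is not affine, and satisfies $|\sigma(t)|\le C(1+|t|)$ for some $C$ and all $t$.
\end{definition}

By the growth bound, an admissible $\sigma$ is not a polynomial, and its pointwise action maps bounded subsets of $L^2(D)$ to bounded subsets of $L^2(D)$. We use the network class of \citet{furuya}.

\begin{definition}[Integral neural operators]\label{def:NO}
The set $\NO_L(\sigma;D,d_{in},d_{out})$ consists of the maps $G:X\to Y$ of the form
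\[
G=K_{L+1}\circ(K_L+b_L)\circ\sigma\circ\cdots\circ\sigma\circ(K_1+b_1)\circ(K_0+b_0).
\]
Here $\sigma$ acts pointwise on each channel, $(K_\ell u)(x)=\int_Dk_\ell(x,y)u(y)\,dy$, and
\[
k_\ell\in L^2(D\times D;\R^{d_{\ell+1}\times d_\ell}),\qquad b_\ell\in L^2(D)^{d_{\ell+1}},\qquad d_0=d_{in},\quad d_{L+2}=d_{out}.
\]
\end{definition}

We only need $L=2$, where the activation is applied once:
\begin{equation}\label{eq:NO2}
G=K_3\circ(K_2+b_2)\circ\sigma\circ(K_1+b_1)\circ(K_0+b_0).
\end{equation}
Recall that a linear operator $T$ between Hilbert spaces is \emph{nuclear} if it can be written as
\begin{equation}\label{eq:nuclear}
T=\sum_{j\ge1}\ip{\cdot}{u_j}\,v_j\qquad\text{with}\qquad\sum_{j\ge1}\|u_j\|\,\|v_j\|<\infty .
\end{equation}

\section{A universal and injective neural operator layer}\label{sec:layer}

In this section we construct the hidden layer. We begin with countably many scalar neurons and then place all of them in one channel.

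\subsection{Scalar neurons}

Since $X$ is separable, we may fix a sequence $(w_j,\theta_j)_{j\ge1}$ that is dense in $X\times\R$. We set
\[
f_j(a):=\sigma(\ip{a}{w_j}+\theta_j),\qquad a\in X.
\]

\begin{lemma}\label{lem:neurons}
Let $\sigma$ be admissible and let $\cK\subset X$ be compact. Then the functions $f_j$ span a dense subspace of $C(\cK)$.
\end{lemma}

The proof is in Appendix~\ref{app:neurons}.

\subsection{One channel}

The activation acts independently on disjoint parts of $D$. A single step function can therefore hold all of the values $f_j(a)$ at once, which gives the following result.

\begin{proposition}\label{prop:layer}
Let $\sigma$ be admissible. There are a nuclear operator $A:X\to L^2(D)$ and a bias $b\in L^2(D)$ such that the layer
\[
\Phi:X\to L^2(D),\qquad\Phi(a):=\sigma(Aa+b),
\]
has the following properties.
\begin{itemize}
\item[(i)] For every compact $\cK\subset X$, the functions $a\mapsto\ip{\Phi(a)}{h}$ with $h\in L^2(D)$ are dense in $C(\cK)$.
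\item[(ii)] $\Phi$ is injective on $X$.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:channel}. Property (ii) is property (i) applied to sets of two points. For this it matters that the same layer serves all compact sets. No injectivity of $\sigma$ is used, so $\relu$ needs no separate treatment.

\section{Global injectivity and finite-rank implementation}

In this section we complete the layer $\Phi$ to a network. We first identify the output maps that the architecture permits, then choose one that is both accurate and injective, and finally pass to finite rank.

\subsection{From the layer to a network}\label{sec:network}

In \eqref{eq:NO2} there are two integral operators on each side of the activation. We obtain them from the standard factorization of a nuclear operator into Hilbert--Schmidt operators.

\begin{lemma}\label{lem:factor}
Every nuclear operator $T:L^2(D)^p\to L^2(D)^q$ is a product $T=K'K$ of integral operators $K:L^2(D)^p\to L^2(D)$ and $K':L^2(D)\to L^2(D)^q$ with $L^2$ kernels.
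\end{lemma}

The kernels are written out in Appendix~\ref{app:factor}. By this lemma, any nuclear operator may serve as the output map.

\subsection{Universal approximation}\label{sec:universal}

We can now state the main result.

\begin{theorem}\label{thm:main}
Let $\sigma$ be admissible and let $\Phi$ be the layer of Proposition~\ref{prop:layer}. Let $\cK\subset X$ be compact, $G^+:\cK\to Y$ continuous, and $\epsilon>0$. Then there is an injective nuclear operator $B:L^2(D)\to Y$ such that $G:=B\circ\Phi$ satisfies
\[
\sup_{a\in\cK}\|G^+(a)-G(a)\|_Y\le\epsilon .
\]
The map $G$ is injective on all of $X$ and belongs to $\NO_2(\sigma;D,d_{in},d_{out})$, with $d_1=d_2=d_3=1$.
\end{theorem}

The proof is in Appendix~\ref{app:theorem}. The output map is
\begin{equation}\label{eq:B}
Bu=\sum_{i=1}^n\ip{u}{h_i}\,e_i+\delta\sum_{k=1}^\infty2^{-k}\ip{u}{\varphi_k}\,e_{n+k}.
\end{equation}
The $h_i$ are chosen to fit the first $n$ coordinates of the target. The second sum is small when $\delta>0$ is small, and it determines $u$.

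\begin{remark}\label{rem:full}
Theorem~1 of \citet{furuya} asserts the existence of some $L$ and of an injective $G\in\NO_L(\sigma;D,d_{in},d_{out})$ with the same error bound. It assumes that $D$ is a bounded Lipschitz domain, that $G^+:X\to Y$ is continuous and bounded on bounded sets, and that $\sigma$ is either $\relu$ or an injective member of a class $\mathrm{A}_0^L\cap\mathrm{BA}$.

By definition, $\mathrm{A}_0^L$ consists of the continuous activations of at most linear growth for which ordinary networks of some fixed depth are universal on compact subsets of $\R^d$. An affine activation produces only affine networks, so every member of $\mathrm{A}_0^L$ is admissible. So is $\relu$. Hence Theorem~\ref{thm:main} gives their theorem in full, with $L=2$. The further condition $\mathrm{BA}$ is not needed.
\end{remark}

We now compare the arguments. The proof of \citet{furuya} has four stages. It first invokes the universality theorem for deep neural operators \citep[Theorem~11]{kovachki}. It then threads an injective branch through all layers, using one family of block operators for injective activations and another for $\relu$. Next, it uses continuity of the output functions to find a subspace along which the extra channels can be projected away. Finally, it rotates the range of this projection into the output space by Kato's formula for pairs of projections, and controls the error by an estimate from \citet{puthawala}.

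Here the first stage is replaced by a direct argument, which is included. The second is unnecessary by Proposition~\ref{prop:layer}(ii). The last two are needed because a projection has a null space, which must avoid all nonzero differences of values of a nonlinear map. The operator \eqref{eq:B} has trivial null space, so this question does not arise.

\subsection{Injectivity under finite-rank approximation}\label{sec:rank}

An implementation keeps only finitely many basis functions. Let $V_N:=\operatorname{span}\{\varphi_k\}_{k\le N}$, and let $P_N$ be the orthogonal projection onto $V_N$, applied to each channel. The basis $\{\varphi_k\}$ is still arbitrary.

\begin{definition}[Finite-rank neural operators]
The set $\NO_{L,N}(\sigma;D,d_{in},d_{out})$ consists of the networks of Definition~\ref{def:NO} with $K_\ell=P_NK_\ell P_N$ and $b_\ell=P_Nb_\ell$ for all $\ell$.
\end{definition}

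This is the finite-rank class of \citet{furuya}, written without coordinates. The next statement contains their Theorem~2.

\begin{theorem}\label{thm:rank}
Let $\sigma(t)=\relu(t)-\alpha\relu(-t)$ with $\alpha\ge0$ and $\alpha\ne1$. Let $N\ge1$, let $\cK\subset X$ be compact, $G^+:\cK\to Y$ continuous, and $\epsilon>0$. Then there are $N'$ with $N'd_{out}\ge2Nd_{in}+1$ and $G'\in\NO_{2,N'}(\sigma;D,d_{in},d_{out})$ such that $G':V_N^{d_{in}}\to V_{N'}^{d_{out}}$ is injective and
\[
\sup_{a\in\cK}\|G^+(a)-G'(a)\|_Y\le\epsilon .
\]
\end{theorem}

The proof is in Appendix~\ref{app:rank}. We truncate the network of Theorem~\ref{thm:main} and write a small copy of $P_Na$ into output modes that the truncation leaves empty. The inequality for $N'$ is kept only to match the original statement, where it comes from a Whitney-type projection lemma.

\section{Discussion}

Among continuous activations of at most linear growth, the hypothesis of Theorem~\ref{thm:main} is necessary. If $\sigma$ is affine, then so is every network, and affine maps cannot approximate $a\mapsto\|a\|e_1$ arbitrarily well on $\{-u,0,u\}$ when $u\neq0$.

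Like the original theorem, the result is qualitative. It gives no bound on the norms of the $h_i$ and no stability estimate for the inverse of $G$. We also do not address the separate results of \citet[Section~4]{furuya} on surjectivity and inversion for operators with nonlinear kernels.

\section{Conclusion}

We proved that globally injective neural operators are universal by composing two explicit maps. The first is a fixed one-channel layer, which is injective because it is universal. The second is a linear map, which is injective because the approximation occupies only finitely many output coordinates.

\begin{thebibliography}{99}

\bibitem[Chen and Chen(1995)]{chen}
T.~Chen and H.~Chen.
Universal approximation to nonlinear operators by neural networks with arbitrary activation functions and its application to dynamical systems.
\emph{IEEE Transactions on Neural Networks}, 6(4):911--917, 1995.

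\bibitem[Furuya et~al.(2023)]{furuya}
T.~Furuya, M.~Puthawala, M.~Lassas, and M.~V. de~Hoop.
Globally injective and bijective neural operators.
\emph{Advances in Neural Information Processing Systems}, 36, 2023. Numbering refers to arXiv:2306.03982.

\bibitem[Guss and Salakhutdinov(2019)]{guss}
W.~H. Guss and R.~Salakhutdinov.
On universal approximation by neural networks with uniform guarantees on approximation of infinite dimensional maps.
arXiv:1910.01545, 2019.

\bibitem[He et~al.(2024)]{he}
J.~He, X.~Liu, and J.~Xu.
MgNO: Efficient parameterization of linear operators via multigrid.
\emph{International Conference on Learning Representations}, 2024. arXiv:2310.19809.

\bibitem[Huang et~al.(2006)]{huang}
G.-B. Huang, L.~Chen, and C.-K. Siew.
Universal approximation using incremental constructive feedforward networks with random hidden nodes.
\emph{IEEE Transactions on Neural Networks}, 17(4):879--892, 2006.

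\bibitem[Ismailov(2024)]{ismailov}
V.~Ismailov.
Universal approximation theorem for neural networks with inputs from a topological vector space.
arXiv:2409.12913, 2024.

\bibitem[Kovachki et~al.(2021)]{kovachki}
N.~Kovachki, Z.~Li, B.~Liu, K.~Azizzadenesheli, K.~Bhattacharya, A.~Stuart, and A.~Anandkumar.
Neural operator: Learning maps between function spaces.
arXiv:2108.08481, 2021.

\bibitem[Kratsios and Bilokopytov(2020)]{kratsios}
A.~Kratsios and E.~Bilokopytov.
Non-Euclidean universal approximation.
\emph{Advances in Neural Information Processing Systems}, 33, 2020. arXiv:2006.02341.

\bibitem[Le~Roux and Bengio(2007)]{leroux}
N.~Le~Roux and Y.~Bengio.
Continuous neural networks.
\emph{International Conference on Artificial Intelligence and Statistics}, 2007.

\bibitem[Leshno et~al.(1993)]{leshno}
M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken.
Multilayer feedforward networks with a nonpolynomial activation function can approximate any function.
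\emph{Neural Networks}, 6(6):861--867, 1993.

\bibitem[Puthawala et~al.(2022)]{puthawala}
M.~Puthawala, K.~Kothari, M.~Lassas, I.~Dokmani\'c, and M.~de~Hoop.
Globally injective ReLU networks.
\emph{Journal of Machine Learning Research}, 23, 2022. arXiv:2006.08464.

\bibitem[Steinwart(2001)]{steinwart}
I.~Steinwart.
On the influence of the kernel on the consistency of support vector machines.
\emph{Journal of Machine Learning Research}, 2:67--93, 2001.

\end{thebibliography}

\appendix
\part*{Appendix}

\section{Details of Section~\ref{sec:layer}}\label{app:layer}

\subsection{Proof of Lemma~\ref{lem:neurons}}\label{app:neurons}

\begin{proof}
Let $S$ be the closed span of the $f_j$ in $C(\cK)$. The map $(w,\theta)\mapsto\sigma(\ip{\cdot}{w}+\theta)$ is continuous from $X\times\R$ to $C(\cK)$, because $\cK$ is bounded and $\sigma$ is uniformly continuous on bounded intervals. As the $(w_j,\theta_j)$ are dense, all values of this map lie in $S$.

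Fix $k\ge0$. Since $\sigma$ is not a polynomial, its $k$-th distributional derivative is nonzero. Thus there is $\eta\in C_c^\infty(\R)$ for which the smooth function $g:=\sigma*\eta$ has $g^{(k)}(0)\ne0$. For every $w\in X$,
\[
g(\ip{\cdot}{w})=\int_\R\sigma(\ip{\cdot}{w}-s)\,\eta(s)\,ds\in S,
\]
since the Riemann sums lie in $S$ and converge in $C(\cK)$.

Given $u_1,\dots,u_k\in X$, put $w=t_1u_1+\dots+t_ku_k$ and differentiate once in each $t_i$. As $g$ is smooth and $\cK$ is bounded, the difference quotients converge uniformly on $\cK$ at each step, so the derivatives remain in $S$. At $t=0$ we obtain
\[
g^{(k)}(0)\,\ip{\cdot}{u_1}\cdots\ip{\cdot}{u_k}\in S .
\]
Hence $S$ contains all finite products of continuous linear functionals, including the empty product~$1$. These span an algebra that contains the constants and separates the points of $\cK$. By the Stone--Weierstrass theorem such an algebra is dense, so $S=C(\cK)$.
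\end{proof}

\subsection{Proof of Proposition~\ref{prop:layer}}\label{app:channel}

\begin{proof}
Choose disjoint open balls $E_1,E_2,\ldots\subset D$, and shrink them so that
\[
0<|E_j|^{1/2}\le\frac{2^{-j}}{1+\|w_j\|+|\theta_j|}.
\]
Define
\[
Aa:=\sum_{j\ge1}\ip{a}{w_j}\,\mathbf 1_{E_j},\qquad b:=\sum_{j\ge1}\theta_j\,\mathbf 1_{E_j}.
\]
Since $\|\mathbf 1_{E_j}\|=|E_j|^{1/2}$, the operator $A$ is nuclear and $b\in L^2(D)$. On $E_j$ the function $\Phi(a)=\sigma(Aa+b)$ equals the constant $f_j(a)$, so
\[
f_j(a)=\ip{\Phi(a)}{|E_j|^{-1}\mathbf 1_{E_j}} .
\]
The functions in (i) therefore form a linear space containing every $f_j$, and (i) follows from Lemma~\ref{lem:neurons}.

Suppose that $\Phi(a)=\Phi(a')$ with $a\ne a'$. Then all the functions in (i) are constant on the compact set $\{a,a'\}$, so they are not dense in $C(\{a,a'\})$. This contradicts (i) and proves (ii).
\end{proof}

\section{Details of Sections~\ref{sec:network} and~\ref{sec:universal}}\label{app:main}

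\subsection{Proof of Lemma~\ref{lem:factor}}\label{app:factor}

\begin{proof}
In \eqref{eq:nuclear}, discard the zero terms and rescale the others so that $\|u_j\|=\|v_j\|$. Then $\sum_j\|u_j\|^2=\sum_j\|v_j\|^2<\infty$, so the orthogonal series
\[
k(x,y):=\sum_j\varphi_j(x)\,u_j(y)^{\top},\qquad k'(x,y):=\sum_jv_j(x)\,\varphi_j(y)
\]
converge in $L^2$ on $D\times D$. Their integral operators satisfy $Ku=\sum_j\ip{u}{u_j}\varphi_j$ and $K'\varphi_j=v_j$. Hence $K'K=T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\begin{proof}
(Approximation) Write $y_i(a):=\ip{G^+(a)}{e_i}$. Orthonormal expansions converge uniformly on the compact set $G^+(\cK)$, so there is $n\ge1$ with
\[
\Bigl\|G^+(a)-\sum_{i=1}^ny_i(a)e_i\Bigr\|\le\frac\epsilon3,\qquad a\in\cK .
\]
By Proposition~\ref{prop:layer}(i), there are $h_1,\dots,h_n\in L^2(D)$ with
\[
|y_i(a)-\ip{\Phi(a)}{h_i}|\le\frac{\epsilon}{3n},\qquad a\in\cK,\quad 1\le i\le n.
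\]
The set $\Phi(\cK)$ is bounded, by the growth bound on $\sigma$. Choose $\delta>0$ with $\delta\|\Phi(a)\|\le\epsilon/3$ on $\cK$, and define $B$ by \eqref{eq:B}. The second term of \eqref{eq:B} has norm at most $\delta\|u\|$. Therefore $G=B\circ\Phi$ satisfies
\[
\|G^+(a)-G(a)\|\le\frac\epsilon3+n\cdot\frac{\epsilon}{3n}+\delta\|\Phi(a)\|\le\epsilon,\qquad a\in\cK .
\]

(Injectivity) For every $k\ge1$ we have $\ip{Bu}{e_{n+k}}=\delta2^{-k}\ip{u}{\varphi_k}$, so $Bu=0$ forces $u=0$. Thus $B$ is injective, and by Proposition~\ref{prop:layer}(ii) so is $G=B\circ\Phi$ on all of $X$.

(Architecture) The operator $A$ is nuclear, and so is $B$ by \eqref{eq:B}. Lemma~\ref{lem:factor} gives factorizations $A=K_1K_0$ and $B=K_3K_2$ through $L^2(D)$. Hence $G$ has the form \eqref{eq:NO2}, with $b_1=b$, $b_0=b_2=0$ and $d_1=d_2=d_3=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:rank} in Section~\ref{sec:rank}}\label{app:rank}

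\begin{proof}
(Approximation) The activation is admissible, so Theorem~\ref{thm:main} gives $G(a)=B\sigma(Aa+b)$ within $\epsilon/3$ of $G^+$ on $\cK$. Put
\[
F_M(a):=P_MBP_M\,\sigma(P_MAP_Ma+P_Mb).
\]
Since $P_M\to I$ strongly, $\|P_M\|\le1$ and $\sigma$ is Lipschitz, $F_M\to G$ pointwise. All these maps have Lipschitz constant at most $\max(1,\alpha)\|A\|\|B\|$, so the convergence is uniform on $\cK$. Fix $M\ge1$ with $\|F_M(a)-G(a)\|\le\epsilon/3$ on $\cK$.

Let $N':=M+2Nd_{in}$, so that $N'd_{out}\ge2Nd_{in}+1$. The orthogonal complement of $V_M^{d_{out}}$ in $V_{N'}^{d_{out}}$ has dimension at least $Nd_{in}$. Take an injective linear map $J$ from $V_N^{d_{in}}$ into this complement, scaled so that $\|JP_Na\|\le\epsilon/3$ on $\cK$. Then
\[
G':=F_M+JP_N
\]
takes values in $V_{N'}^{d_{out}}$ and is within $\epsilon$ of $G^+$ on $\cK$.

(Injectivity) For $a\in V_N^{d_{in}}$ we have $(I-P_M)G'(a)=Ja$, which determines $a$.

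(Architecture) Since $\sigma(t)-\sigma(-t)=(1+\alpha)t$, the map $G'$ has the form \eqref{eq:NO2} with $K_0=P_{N'}$, $K_3=P_{N'}$, $b_0=0$, $b_2=0$ and
\begin{gather*}
K_1a=(P_MAP_Ma,\;P_Na,\;-P_Na),\qquad b_1=(P_Mb,0,0),\\
K_2(u,v,w)=P_MBP_Mu+(1+\alpha)^{-1}JP_N(v-w).
\end{gather*}
Each $K_\ell$ is bounded and satisfies $K_\ell=P_{N'}K_\ell P_{N'}$, so it has finite rank and an $L^2$ kernel. Also $b_1=P_{N'}b_1$. Thus $G'\in\NO_{2,N'}(\sigma;D,d_{in},d_{out})$.
\end{proof}

\end{document}
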